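# Distributed economic dispatch with unknown convex losses from the sign of the frequency deviation: the optimal asymptotic rate at a regular optimum

Claude

*Autonomous unpublished manuscript*

**Abstract—We study the economic dispatch of $N$ generators that exchange no messages, know only their own costs, and have no model of the line losses. In each step they all observe one noiseless bit: whether the frequency is below nominal. The load is constant, the grid is quasi-static, and incremental losses are below one. The generators start together, know $N$, and have serial numbers or private random bits. For increasing convex costs and convex $C^1$ losses, we give an algorithm with no gains to tune whose set-points approach the exact loss-aware optima. If the optimum is regular (piecewise $C^2$ costs, $C^2$ losses and quadratic growth), the error after $k$ steps is at most $2^{-(1-o(1))k/(n+1)}$. Here $n\le N$ counts the generators whose optimal output is not at a limit or a cost breakpoint. For $n\ge2$ this exponent is optimal: for almost every load and linear loss term, a central dispatcher that knows all costs and uses any fixed finite-resolution frequency meter cannot improve it. A second algorithm approaches the global optima without convexity, with no rate guarantee.**

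## I. Introduction

This paper shows that the sign of the frequency deviation is enough for exactly optimal dispatch in a lossy grid with constant load. For convex problems with a regular optimum, it also determines how fast the optimum can be approached. The grid model is that of Mudumbai, Dasgupta and Cho [1], whose convergence guarantees we strengthen.

### A. Motivation

In [1], each generator updates its set-point from its own cost function and the measured frequency deviation. Under constant load the power imbalance decays exponentially, the marginal costs move together while an imbalance remains, and the allocation with equal marginal costs is locally stable [1, Theorems 4.2–4.4].

Three gaps remain. First, the update stops when the imbalance vanishes, so further progress depends on load fluctuations. Second, equal marginal costs are the wrong target when there are losses, and the resulting excess cost is only estimated [1, Section V]. Third, the analysis excludes generation limits and piecewise linear costs.

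The second gap is the hardest. Without losses, generators that start together can bisect on a common price. With losses, each generator needs its own price, which depends on a network that none of them knows.

### B. Dispatch With Limited Information

Decentralized leaky and pure integral controllers are analyzed in [2], [3], with trade-offs among frequency accuracy, cost and speed. Exact optimality is obtained by broadcasting a price [4], [5], or by reconstructing it from the frequency [6]. These works use a lossless balance constraint, although several include dynamics that we omit. The algorithm of [7] uses one feedback bit, and optimizes long-run averages under a constraint on the plain sum of the allocations.

Losses are treated in [8], [9] using a loss model and messages between neighbors. Loss factors are estimated from measurements in [10], and a parametric model of a DC microgrid is identified by coordinated probing in [11]. The closest model-free formulation is [12], where agents with private costs rely on real-valued feedback from an aggregator. To our knowledge, no earlier result gives exact convergence under unknown nonseparable losses from the frequency alone.

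We reduce dispatch to linear optimization with a membership oracle. For general convex sets, that problem can be solved with $N^2$ queries up to logarithmic factors [13]. Worst-case bounds for smooth problems with exact function values appear in [14]. Such results concern a final estimate. In a grid every query is an operating point, so we require *all* queries to converge, and we find the exact asymptotic exponent under this requirement.

Several of our tools are standard: monotonic branch and bound [15], direct search [16], finite-difference Newton steps with a frozen Hessian [17], zooming quantizers [18], and random naming on a shared binary channel [19]. The lower bound refines the volume counting used for quantized optimization [20], [21]. Counting alone would give $n$ in place of $n+1$.

### C. Contributions

The main idea is to describe each generator by what it spends rather than by what it produces. Total cost then becomes a linear function known to everyone. All private and unknown data move into the constraint, which the frequency tests publicly.

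We prove the following in the model of Section II.

(A) For continuous, strictly increasing costs and differentiable losses, Algorithm 1 approaches the global optima. Convexity is not needed (Theorem 4.1).

(B) For convex costs and convex $C^1$ losses, Algorithm 2 approaches the optima. Limits and piecewise linear costs are allowed (Theorem 4.2).

(C) At a regular optimum $\mathbf R^*$ with $n$ generators away from limits and breakpoints, Algorithm 2 satisfies
$$\limsup_{k\to\infty}\|\mathbf R[k]-\mathbf R^*\|^{1/k}\le 2^{-1/(n+1)}.$$
This factor does not depend on the size of the losses or on any condition number (Theorem 4.3).

(D) For $n\ge2$, no dispatcher with a fixed finite-resolution meter achieves a smaller factor, except on a null set of loads and linear loss terms (Theorem 5.1).

Unlike the rule in [1], our algorithms use memory, a common start and deliberate probing. The rate is asymptotic, and we do not bound the transient.

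Sections II and III give the model and the algorithms. Section IV proves (A)–(C), and Section V proves (D). Section VI shows how to generate serial numbers and why convexity matters for the rate. Section VII lists open questions.

## II. Problem Description

Generator $i$ chooses a set-point $R_i[k]$ in a nondegenerate interval $I_i=[R_i^{\min},R_i^{\max}]$ or $[R_i^{\min},\infty)$. Let $\mathcal R=\prod_i I_i$. Its cost $J_i$ is normalized so that $J_i(R_i^{\min})=0$, and $J(\mathbf R)=\sum_iJ_i(R_i)$. As in [1], the imbalance and the frequency deviation satisfy
$$\Delta P[k]=g(\mathbf R[k])=-\beta\,\Delta f[k],\qquad g(\mathbf R)\doteq P_{load}+L(\mathbf R)-\mathbf 1^T\mathbf R. \tag{II.1}$$
The constant load $P_{load}$, the loss function $L$ and the droop constant $\beta>0$ are unknown. There are no ramp constraints.

After step $k$, every generator learns whether $\Delta P[k]\le0$. We call the step *covered* if so, and *short* otherwise. Each generator knows its own cost and limits, the number $N$, and the starting time. Until Section VI it also knows its index $i$.

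**Problem Statement:** Using only this information, make the applied set-points $\mathbf R[k]$ approach the minimizers of $J$ on $\{\mathbf R\in\mathcal R: g(\mathbf R)=0\}$.

The first assumption is in force throughout. Smoothness of $L$ always refers to a neighborhood of $\mathcal R$.

**Assumption 2.1:** Each $J_i$ is continuous and strictly increasing, and is unbounded if $I_i$ is. The function $L$ is differentiable, with $\gamma_i\doteq\partial L/\partial R_i\le\gamma_0<1$ on $\mathcal R$. Also $g(\mathbf R^{\min})>0$, and $g<0$ somewhere in $\mathcal R$.

The condition on $\gamma_i$ is that of [1], and makes $g$ strictly decreasing in each coordinate. The minimum $J^*$ of $J$ on $\{g\le0\}$ is attained. Every minimizer has $g=0$, since otherwise some set-point could be lowered. Thus the equality constraint may be replaced by $g\le0$.

**Assumption 2.2 (convexity):** Each $J_i$ is convex and locally Lipschitz on $I_i$, with positive right derivative at $R_i^{\min}$. The function $L$ is convex and $C^1$.

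Each generator keeps a finite list of *breakpoints*, which includes the endpoints of $I_i$. It is *marginal* at an optimum if its output there is not a breakpoint. We write $M$ for the set of marginal generators and $n=|M|$.

**Assumption 2.3 (regularity):** Each $J_i$ is $C^2$ away from its breakpoints, and $L$ is $C^2$. There are an optimum $\mathbf R^*$ and $c>0$ such that
$$J(\mathbf R)-J^*\ge c\|\mathbf R-\mathbf R^*\|^2 \tag{II.2}$$
for all $\mathbf R\in\mathcal R$ near $\mathbf R^*$ with $g(\mathbf R)\le0$.

Under Assumption 2.2, (II.2) makes the optimum unique. It holds whenever all costs are strongly convex, or $\nabla^2L$ is positive definite. Indeed, by Slater's condition $\mathbf R^*$ minimizes $J+\lambda g$ on $\mathcal R$ for some $\lambda\ge0$, and $\lambda>0$ because $\mathbf R^*\ne\mathbf R^{\min}$. In either case $J+\lambda g$ is strongly convex near $\mathbf R^*$, and it is at most $J$ where $g\le0$.

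The assumptions therefore admit the costs of [1] on $[0,\infty)$ with convex $C^2$ losses. They also admit convex piecewise linear costs with positive definite quadratic losses.

## III. Distributed Algorithms for Lossy Dispatch

For a *budget* $z_i\ge0$, define
$$\phi_i(z_i)\doteq\max\{R\in I_i: J_i(R)\le z_i\}. \tag{III.3}$$
To *test* $z\in\mathbb R_+^N$ means that each generator applies $\phi_i(z_i)$ for one step. This needs only its own cost function. Put
$$G(z)\doteq g(\phi(z)),\qquad S(z)\doteq\mathbf 1^Tz.$$
The function $G$ is continuous and nonincreasing in each coordinate, and $z$ is covered exactly when $G(z)\le0$. Since $J(\phi(z))\le S(z)$,
$$J^*=\min\{S(z): z\text{ is covered}\}. \tag{III.4}$$
The minimum is attained at $z^*=(J_i(R_i^*))_i$ for any optimum $\mathbf R^*$.

All generators know $S$ and see the same readings, so they can run identical copies of a search for (III.4). Both algorithms begin by testing $\mathbf 1,2\cdot\mathbf 1,\dots$ until a covered vector $t_0\mathbf 1$ is found.

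### A. General Costs and Losses

**Algorithm 1.** Start with $h=1$ and the list of all integer vectors $z\ge0$ with $S(z)\le N(t_0+1)$. Repeat the following steps.

1) Test every listed vector. Let $S_h$ be the least value of $S$ among the covered ones.
2) Keep the covered vectors with $S(z)\le S_h+Nh$.
3) Form a new list of all nonnegative vectors $z-(h/2)v$, with $z$ kept and $v\in\{0,1\}^N$. Halve $h$.

### B. Convex Costs and Losses

The faster algorithm uses three routines.

*Neighbor tests.* For $0<h\le1$, the *$h$-neighbors* of $z$ are the nonnegative vectors among
$$z+he_i-(h+h^2)e_j,\qquad 1\le i,j\le N, \tag{III.5}$$
where $i=j$ is allowed. Each has total budget $S(z)-h^2$. We call $z$ *$h$-settled* if it is covered and all its $h$-neighbors are short. Checking this takes at most $N^2+1$ steps.

Let $z^-$ be the positive part of $z-h^2\mathbf 1$. If $z$ is $h$-settled, then $z^-$ is short: either it is zero, or it lies below a neighbor $z-h^2e_j$.

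*Roll calls.* The *critical budgets* of generator $i$ are the values of $J_i$ at its breakpoints. The generator is *$r$-close* at $z$ if $z_i\le2r$ or $z_i$ is within $r$ of a critical budget.

A roll call at $(z,h)$ takes $N$ steps. In step $i$ everyone uses $z^-$, except that generator $i$ uses $z_i+h$ if it is not $h^{1/5}$-close. It is *heard* if that step is covered.

*Newton blocks.* A block has an input $(z,h)$, an integer *level* $m\ge1$, and a set $F$ of generators that may move. If $F$ is empty, it returns $z$. Otherwise renumber so that $F=\{1,\dots,d+1\}$, and use the coordinates
$$x=(z_1,\dots,z_d),\qquad y=z_1+\dots+z_{d+1}.$$
Let $(x_0,y_0)$ be the input, and put
$$\tau=2^{-m}/m,\qquad h_s=2^{-ms}h,\qquad B=\lceil m+1+2\log_2m\rceil,\qquad e_0=0.$$

Define $E(x,y,w)$ by $B$ bisection steps on $[y-mw,\,y+mw]$, with $x$ fixed. A covered midpoint replaces the upper end, and a short midpoint replaces the lower end. The result is the final upper end. The final interval has length at most $\tau w$.

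The block first computes $V_{ij}=E(x_0+he_i+he_j,\,y_0,\,h^2)$ for $0\le i\le j\le d$. It forms the symmetric matrix with entries
$$H_{ij}=(V_{ij}-V_{0i}-V_{0j}+V_{00})/h^2,\qquad 1\le i\le j\le d. \tag{III.6}$$
Then, for $s=0,\dots,m-1$, it computes
$$\begin{aligned}
v_i&=E(x_s+h_se_i,\,y_s,\,h_s^2), && 0\le i\le d,\\
\xi_i&=(v_i-v_0)/h_s-h_sH_{ii}/2, && 1\le i\le d,\\
x_{s+1}&=x_s-H^{-1}\xi,\\
y_{s+1}&=E\big(x_{s+1},\ v_0-\tfrac12\xi^TH^{-1}\xi,\ 2^{-m}h_s^2\big).
\end{aligned} \tag{III.7}$$
It returns $(x_m,y_m)$. When $d=0$, the quantities $x$, $H$ and $\xi$ are absent.

The block *aborts* if $H$ is singular. It also aborts if a budget vector about to be tested or returned has a negative entry, or is farther than $mh$ from the input.

**Algorithm 2.** Set $\bar z=t_0\mathbf 1$. For $q=1,2,\dots$, run the following *epoch* with $r=2^{-q}$.

1) *Descent.* Test the $r^5$-neighbors of $\bar z$, and replace $\bar z$ by the first covered one. Repeat until $\bar z$ is $r^5$-settled.

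2) *Parking.* Hold a roll call at $(\bar z,r^5)$, and let $F$ be the set of generators heard. Each $i\notin F$ fixes its budget for the rest of the epoch. It uses $0$ if $\bar z_i\le2r$. Otherwise it uses a critical budget within $r$ of $\bar z_i$, or $\bar z_i$ if there is none. Call the resulting vector $z$, and set $h=r$.

3) *Refinement.* Run *rounds* $t=q,q+1,\dots$. Round $t$ starts with $m=t$ and runs blocks from $(z,h)$ until $t^4$ of them have succeeded.
   - A block *succeeds* if it returns a vector $z'$ that is then found to be $h'$-settled, where $h'=2^{-m^2}h$.
   - After a success, replace $(z,h)$ by $(z',h')$ and hold a roll call there.
   - After a failure, keep $(z,h)$ and lower $m$ by one.
   - The epoch ends as soon as $m=0$, or a roll call does not hear some member of $F$.

Steps 2 and 3 leave $\bar z$ unchanged. Step 1 terminates because each move lowers $S\ge0$ by $r^{10}$.

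The only private coordinates of $z$ are the parked budgets. Each is either publicly known to be zero or larger than $r$, while $h'+h'^2\le r$. So all generators agree on which vectors in (III.5) are nonnegative, and every branch depends only on common information.

The rate can be anticipated from (III.7). Gaining $m$ bits in $x$ takes about $m$ readings for each of the $d$ slopes. It takes another $2m$ readings for $y$, because cost differences near the optimum are quadratic. With $d=n-1$, this is $n+1$ readings per bit.

## IV. Properties of the Dispatch Algorithms

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the grid and on a bounded set containing the budgets considered.

We say that an algorithm *converges* if the distance from $\mathbf R[k]$ to the set of optima tends to zero. This implies $\Delta P[k]\to0$ and $J(\mathbf R[k])\to J^*$.

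**Lemma 4.1:** Suppose the vector tested at step $k$ is within $o(1)$ of a covered vector $\hat z[k]$ with $S(\hat z[k])\to J^*$. Then the algorithm converges.

*Proof:* The tested vectors are bounded. Each limit point $z$ is covered and has $J(\phi(z))\le S(z)=J^*$, so $\phi(z)$ is optimal. The claim follows from continuity of $\phi$. ■

**Theorem 4.1:** Under Assumption 2.1, Algorithm 1 converges.

*Proof:* Let $z^h$ be $z^*$ rounded up to the lattice $h\mathbb Z^N$. It is covered, and $S(z^h)\le J^*+Nh\le S_h+Nh$. Hence it is kept whenever it is listed. The vector $z^1$ is on the first list, and $z^{h/2}$ is listed whenever $z^h$ is kept.

By induction $S_h\le J^*+Nh$, so all kept vectors have $S\le J^*+2Nh$. Each list is finite, and the next list lies within $\sqrt N h/2$ of the kept vectors. Lemma 4.1 applies. ■

We turn to Algorithm 2. The next lemma shows that settled vectors are nearly optimal, even for nonsmooth costs.

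**Lemma 4.2:** Under Assumptions 2.1 and 2.2, every $h$-settled $z$ in a fixed bounded set satisfies
$$S(z)-J^*\le C\big(h+\omega(Ch)\big),$$
where $\omega$ is the modulus of continuity of $\nabla L$ on a sufficiently large compact part of $\mathcal R$.

*Proof:* By boundedness we may take $h$ small. Put $\psi_i(t)=\big(1-\gamma_i(\phi(z))\big)\phi_i(t)$. These functions are concave, nondecreasing and uniformly Lipschitz. With $\tilde h=h+h^2$, define
$$p_i^+=\frac{\psi_i(z_i+h)-\psi_i(z_i)}h,\qquad p_j^-=\frac{\psi_j(z_j)-\psi_j(z_j-\tilde h)}{\tilde h},$$
the latter only when $z_j\ge\tilde h$.

For $i\ne j$, the neighbor (III.5) has a larger value of $G$ than $z$ does. Expanding $g$ at $\phi(z)$ gives
$$0<-hp_i^++\tilde hp_j^-+Ch\,\omega(Ch).$$
Thus $p_i^+\le p_j^-+\epsilon$, where $\epsilon=C(h+\omega(Ch))$. For $i=j$ this holds by concavity. With $\nu=\max_ip_i^+\ge0$, we obtain $p_i^+\le\nu$ and $p_j^-\ge\nu-\epsilon$.

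Consequently, for all $t\ge0$,
$$\psi_i(t)-\psi_i(z_i)\le\nu(t-z_i)+\epsilon|t-z_i|+Ch.$$
For $t\ge z_i+h$ or $t\le z_i-\tilde h$, this follows from concavity. For the remaining $t$ it follows from the Lipschitz bound.

Since $z^-$ is short, $G(z)\ge-Ch^2$. Convexity of $g$ now gives, for $w$ in a bounded set,
$$G(w)\ge G(z)-\sum_i\big(\psi_i(w_i)-\psi_i(z_i)\big)\ge\nu\big(S(z)-S(w)\big)-C\epsilon. \tag{IV.8}$$
First take a fixed $w$ with $G(w)<0$. Then $\nu S(w)\ge|G(w)|-C\epsilon$, so $\nu\ge c$ for small $h$. Now take $w=z^*$ to get $S(z)-J^*\le C\epsilon$. ■

**Theorem 4.2:** Under Assumptions 2.1 and 2.2, Algorithm 2 converges, and its tested vectors are bounded.

*Proof:* Let $\bar z_q$ be the result of Step 1 in epoch $q$. The values $S(\bar z_q)$ are nonincreasing, so these vectors are bounded.

After $s$ successes in epoch $q$, we have $m\le q+s$ and $h\le2^{-q-s}$. By the abort rule, the next block, its neighbor tests and its roll call stay within $C(q+s)2^{-q-s}$ of the input. Parking moves each coordinate by at most $2r$. Summing over $s$ shows that all tests in Steps 2 and 3 lie within $Cq2^{-q}$ of $\bar z_q$. Tests in Step 1 of the next epoch lie within $C2^{-5q}$ of covered vectors with $S\le S(\bar z_q)$. This proves boundedness.

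If there are infinitely many epochs, Lemma 4.2 gives $S(\bar z_q)\to J^*$, and Lemma 4.1 applies.

Otherwise some epoch never ends. Round $t$ has at most $t$ failures, so there are infinitely many successes. Their outputs are $h$-settled with $h\to0$, and the intervening tests are within $o(1)$ of them. Lemmas 4.2 and 4.1 again apply. ■

For the rest of this section, Assumptions 2.1–2.3 hold, and settled vectors are taken from the bounded set just found. We first show that roll calls eventually identify the marginal generators.

**Lemma 4.3:** For covered $z$ near $z^*$,
$$S(z)-J^*\ge c\|z-z^*\|^2. \tag{IV.9}$$
If $h$ is small and $z$ is $h$-settled, then $\|z-z^*\|\le C\sqrt h$, and the roll call at $(z,h)$ hears exactly $M$.

*Proof:* Write
$$\delta\doteq S(z)-J^*=\big[J(\phi(z))-J^*\big]+\sum_i\big[z_i-J_i(\phi_i(z_i))\big].$$
Every bracket is nonnegative. By (II.2), $\|\phi(z)-\mathbf R^*\|\le C\sqrt\delta$. The costs are locally Lipschitz, so $\|z-z^*\|\le C\sqrt\delta+\delta$. This proves (IV.9).

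The same decomposition shows that $z^*$ is the only minimizer in (III.4). For an $h$-settled vector, Lemma 4.2 gives $\delta\le Ch$. By compactness it lies near $z^*$ when $h$ is small, and (IV.9) gives $\|z-z^*\|\le C\sqrt h$.

If $i\notin M$, then $z_i^*$ is critical and $C\sqrt h<h^{1/5}$. Step $i$ of the roll call therefore tests $z^-$, which is short.

If $i\in M$, then $i$ is not $h^{1/5}$-close for small $h$, and $\phi_i'\ge c$ near $z_i^*$. Its move lowers $G$ by at least $ch$, starting from $G(z^-)\le G(z)+Ch^2\le Ch^2$. So $i$ is heard. ■

Call an epoch *clean* if $F\subseteq M$ and every parked generator has budget $z_i^*$.

**Lemma 4.4:** There are an integer $m_0\ge1$ and numbers $\bar h(m)>0$ with the following property. In a clean epoch, suppose a block has level $m\ge m_0$ and input $(z,h)$ with $h\le\bar h(m)$. Suppose also that $z$ is $h$-settled or $\|z-z^*\|\le h^2$. Then $\|z-z^*\|\le Ch$, and the block succeeds.

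*Proof:* There are finitely many sets $F$, so we may fix one. If $F$ is empty, then $z=z^*$, which is settled for every $h$ by (III.4). Assume $F$ is nonempty.

Near the coordinates $(x^*,y^*)$ of $z^*$, the function $G$ is $C^2$ and $\partial G/\partial y<0$. By the implicit function theorem there is a $C^2$ function $Y$ such that a nearby point $(x,y)$ is covered exactly when $y\ge Y(x)$. We have $Y(x^*)=y^*$ and $S-J^*=y-y^*$. Hence (IV.9) shows that $\nabla Y(x^*)=0$ and that $H^*\doteq\nabla^2Y(x^*)$ is positive definite.

*The input.* Suppose $z$ is $h$-settled. By Lemma 4.3 it is near $z^*$. Its neighbors include
$$(x_0,\,y_0-h^2),\qquad(x_0+he_i,\,y_0-h^2),\qquad(x_0-(h+h^2)e_i,\,y_0-h^2).$$
These are short. So $0\le y_0-Y(x_0)<h^2$, and $Y$ exceeds $Y(x_0)-h^2$ at both displaced points. Taylor's formula gives $\|\nabla Y(x_0)\|\le Ch$, and thus $\|x_0-x^*\|\le Ch$.

Under either hypothesis on $z$, therefore, there is a constant $K\ge1$ such that the following holds for $s=0$:
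$$\|x_s-x^*\|\le Kh_s,\qquad|y_s-y^*|\le Kh_s^2. \tag{IV.10}$$
In particular $\|z-z^*\|\le Ch$.

*The bisections.* The constants in the following $O(\cdot)$ terms do not depend on $m$, $h$ or $s$. We take $m$ large, and then $h$ small depending on $m$, with $mh\le1$. Let
$$Q(x)=y^*+\tfrac12(x-x^*)^TH^*(x-x^*).$$
Because $Y$ is $C^2$, for small $h$ we have $|Y(x)-Q(x)|\le\tau h_s^2$ whenever $\|x-x^*\|\le(K+2)h_s$.

If $|Y(x)-y|\le mw$, bisection keeps $Y(x)$ in its interval, so
$$Y(x)\le E(x,y,w)\le Y(x)+\tau w. \tag{IV.11}$$
Assume (IV.10) and $\|x-x^*\|\le(K+2)h_s$. Then $|Y(x)-y_s|\le Ch_s^2\le mh_s^2$, and (IV.11) gives
$$E(x,y_s,h_s^2)=Q(x)+O(\tau h_s^2).$$

*One stage.* The difference formulas in (III.6) and (III.7) are exact for quadratics. Hence
$$H=H^*+O(\tau),\qquad \xi=H^*(x_s-x^*)+O(\tau h_s).$$
For large $m$, $H$ is invertible and $H^{-1}=(H^*)^{-1}+O(\tau)$. It follows that
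$$x_{s+1}-x^*=O(\tau h_s)=O(h_{s+1}/m),\qquad v_0-\tfrac12\xi^TH^{-1}\xi=y^*+O(\tau h_s^2).$$
Also $0\le Y(x_{s+1})-y^*\le Ch_{s+1}^2/m^2$.

The last bisection in (III.7) has half-width $m^2\tau h_s^2$, so its interval contains $Y(x_{s+1})$ for large $m$. By (IV.11), $(x_{s+1},y_{s+1})$ is covered and
$$0\le y_{s+1}-y^*\le\Big(\frac1m+\frac C{m^2}\Big)h_{s+1}^2<h_{s+1}^2. \tag{IV.12}$$
Thus (IV.10) holds for $s+1$.

*The output.* At each stage of this induction, all points in the bisection intervals are within $C(h+mh^2)\le 2Ch$ of $z^*$. For large $m$ and small $h$ they lie in the neighborhood where $Y$ describes coverage, and within $mh$ of the input. They are nonnegative because $z_i^*>0$ for $i\in M$. So the block does not abort.

By (IV.12), its output $z'$ is covered and $S(z')<J^*+h_m^2$. Every $h_m$-neighbor then has total budget below $J^*$, and is short by (III.4). Since $h_m=h'$, the block succeeds. ■

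We can now prove the rate.

**Theorem 4.3:** Under Assumptions 2.1–2.3, Algorithm 2 satisfies
$$\limsup_{k\to\infty}\|\mathbf R[k]-\mathbf R^*\|^{1/k}\le2^{-1/(n+1)}. \tag{IV.13}$$
The same bound holds for $|\Delta P[k]|$ and $|J(\mathbf R[k])-J^*|$.

*Proof:* We first show that some epoch never ends. Suppose otherwise, and take $q$ large. By Lemma 4.3,
$$\|\bar z_q-z^*\|\le Cr^{5/2}\le r^2$$
and $F=M$. A generator with $z_i^*=0$ parks at $0$. For any other $i\notin M$ we have $\bar z_{q,i}>2r$, and $z_i^*$ is the only critical budget within distance $r$. So the epoch is clean, and its first input has $\|z-z^*\|\le h^2$. Every input after a success is settled.

For $q\ge m_0$ and $r\le\bar h(m_0)$, Lemma 4.4 shows that every block of level $m_0$ succeeds. Hence $m$ never drops below $m_0$. By Lemma 4.3, every roll call hears $M$. The epoch never ends, a contradiction.

Now consider the epoch that never ends. Its settled vectors converge to $z^*$ by Lemma 4.3. The parked budgets are constant, so they equal the corresponding entries of $z^*$. Late roll calls hear exactly $M$ and never miss a member of $F$. So this epoch is clean.

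Fix any $m_1\ge m_0$. In each sufficiently late round, $t\ge m_1$ and $h\le\bar h(m_1)$, so the level stays at least $m_1$. Thus the levels tend to infinity.

A block of level $m$, with its neighbor tests and roll call, takes at most
$$N^2B+m(|F|+1)B+N^2+N+1\le(n+1+o(1))\,m^2$$
steps as $m\to\infty$. A success increases $D\doteq\log_2(1/h)$ by $m^2$. Since the levels tend to infinity, the successes preceding any given block take at most $(n+1+o(1))D$ steps in total.

Suppose that block lies in round $t$. The completed rounds give $D\ge\sum_{u=q}^{t-1}u^4\ge ct^5$ for large $t$. Round $u$ has at most $u$ failures, each taking $O(u^2)$ steps. So all failures so far, the current block, and the finite initial part of the run take $O(t^4)=o(D)$ steps.

Every step $k$ of the current block, including its tests and roll call, therefore has $k\le(n+1+o(1))D$. By Lemma 4.4 and the abort rule, the vector tested at that step is within $Ct2^{-D}$ of $z^*$. Since $\phi$ is Lipschitz and $t\le CD^{1/5}$, (IV.13) follows. Finally, $g$ and $J$ are Lipschitz near $\mathbf R^*$. ■

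**Remark.** Theorem 4.3 requires neither strict complementarity at the breakpoints nor a known modulus of continuity for the second derivatives. The adjustment of $m$ finds a usable level automatically.

## V. Limits on Lossy Performance

We now show that (IV.13) is best possible, even with far more information.

Fix costs that are $C^2$ with positive derivative away from their breakpoints, and fix a $C^2$ function $L_0$. Consider the grids
$$L(\mathbf R)=L_0(\mathbf R)+b^T\mathbf R,\qquad P_{load}=P,\qquad (b,P)\in\mathbb R^{N+1}. \tag{V.14}$$

A *meter* is a fixed finite set $T$ of thresholds. Its reading is the list of signs of $\Delta P[k]-a$ for $a\in T$. We may assume $0\in T$.

A *dispatcher* knows all costs, all limits and $L_0$. It chooses $\mathbf R[k]\in\mathcal R$ as a measurable function of the earlier readings and an independent random seed. Our algorithms are special cases.

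**Theorem 5.1:** Fix a meter and a dispatcher. For Lebesgue almost every $(b,P)$, the following holds with probability one. If the grid (V.14) satisfies Assumption 2.1, and $\mathbf R^*$ is an optimum with $n\ge2$ marginal generators, then
$$\limsup_{k\to\infty}\|\mathbf R[k]-\mathbf R^*\|^{1/k}\ge2^{-1/(n+1)}.$$

*Proof:* Fix the marginal set $M$, with $|M|=n\ge2$, and an index $i_0\in M$. Power balance and the Lagrange condition give
$$P=(\mathbf 1-b)^T\mathbf R^*-L_0(\mathbf R^*),\qquad
\frac{1-b_i-\partial_iL_0(\mathbf R^*)}{J_i'(R_i^*)}=\frac{1-b_{i_0}-\partial_{i_0}L_0(\mathbf R^*)}{J_{i_0}'(R_{i_0}^*)}\quad(i\in M). \tag{V.15}$$
Let $\theta\in\mathbb R^n$ consist of $P$ and the $b_i$ with $i\in M\setminus\{i_0\}$. Fix the other $b_i$ and the seed.

Also fix the following:

- numbers $0<\rho<\sigma<2^{-1/(n+1)}$ and $C_0>0$;
- a bounded open cube $\Omega\subset\mathbb R^n$;
- a compact box $\mathcal K\subset\mathcal R$ whose sides with $i\in M$ contain no breakpoints.

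Let $A$ be the set of $\theta\in\Omega$ for which $\mathbf R[k]$ converges to a point $\mathbf R^*(\theta)\in\mathcal K$ satisfying (V.15), with
$$\|\mathbf R[k]-\mathbf R^*(\theta)\|\le C_0\rho^k\quad\text{for all }k. \tag{V.16}$$
These conditions are jointly measurable in $(b,P)$ and the seed. Countably many choices of $M,\rho,\sigma,C_0,\Omega,\mathcal K$ cover all violations of the theorem. By Fubini's theorem, it suffices to show that $A$ is null. Constants below may depend on all the fixed data.

*Step 1: cells.* Let $\Omega_k(\theta)$ be the set of parameters in $\Omega$ that give the same readings as $\theta$ at steps $0,\dots,k-1$. The vectors $\mathbf R[0],\dots,\mathbf R[k]$ are constant on this cell. The cell is convex, because the imbalance at a fixed $\mathbf R$ is affine in $\theta$.

Equations (V.15) express $\theta$ as a Lipschitz function of $\mathbf R^*\in\mathcal K$. With (V.16), this gives
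$$\operatorname{diam}\big(A\cap\Omega_k(\theta)\big)\le C_1\rho^k. \tag{V.17}$$

Let $\mu_k(\theta)$ be the distance from $\Delta P[k]$ to $T$. Only countably many set-point vectors can occur, and the imbalance has slope one in $P$. So the parameters for which some $\mu_k$ vanishes form a null set, which we remove from $A$.

On $A$ we have $|\Delta P[k]|\le C\rho^k$ uniformly. From some fixed step onward, only two readings are therefore possible on $A$. Hence at most $C2^k$ cells of depth $k$ meet $A$.

*Step 2: readings stay away from the thresholds.* Within one cell, consider the points of $A$ with $\mu_k<\sigma^{2k}$. By (V.17), their $n-1$ loss coordinates range over a set of diameter at most $C_1\rho^k$. Given these coordinates, $P$ lies in one of $|T|$ intervals of length $2\sigma^{2k}$. Summing over cells,
$$\operatorname{vol}\{\theta\in A:\mu_k<\sigma^{2k}\}\le C2^k\rho^{(n-1)k}\sigma^{2k}\le C(2\sigma^{n+1})^k.$$
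This is summable. By the Borel–Cantelli lemma and positivity of each $\mu_j$, almost every $\theta\in A$ has a constant $c_\theta>0$ such that
$$\mu_j(\theta)\ge c_\theta\sigma^{2j}\quad\text{for all }j. \tag{V.18}$$

*Step 3: the cells are long.* Fix such a $\theta$ and some $i\in M\setminus\{i_0\}$. Let $\theta_k$ be obtained by raising $b_i$ by $a_k\doteq c_\theta\sigma^k/(2C_0)$ and lowering $P$ by $a_kR_i^*(\theta)$.

For $j<k$, this changes the imbalance at $\mathbf R[j]$ by $a_k(R_i[j]-R_i^*(\theta))$. The change has magnitude at most
$$\tfrac12c_\theta\sigma^k\rho^j<\mu_j(\theta).$$
By induction on $j$, none of the first $k$ readings changes. So $\theta_k\in\Omega_k(\theta)$ for large $k$, while $\|\theta_k-\theta\|\ge a_k$.

*Step 4: volume.* Let $U=A\cap\Omega_k(\theta)$. For $0\le\lambda\le1/2$, the set $(1-\lambda)U+\lambda\theta_k$ lies in $\Omega_k(\theta)$ by convexity. It has volume at least $2^{-n}\operatorname{vol}U$, and lies within $C_1\rho^k$ of $(1-\lambda)\theta+\lambda\theta_k$.

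Spacing these centers $3C_1\rho^k$ apart gives at least $a_k/(6C_1\rho^k)$ disjoint sets. This number grows exponentially in $k$. So for all large $k$,
$$\operatorname{vol}\big(A\cap\Omega_k(\theta)\big)\le\frac1k\operatorname{vol}\Omega_k(\theta). \tag{V.19}$$

For fixed $k$, summing over cells shows that the points of $A$ satisfying (V.19) have volume at most $\operatorname{vol}(\Omega)/k$. Almost every point of $A$ satisfies (V.19) for all large $k$. Fatou's lemma gives $\operatorname{vol}A=0$. ■

Theorems 4.3 and 5.1 together show that equality holds in (IV.13) for almost every grid of the form (V.14) that satisfies Assumptions 2.1–2.3 with $n\ge2$. When no generator is at a limit or breakpoint, as in the analysis of [1], the optimal factor for $N\ge2$ is $2^{-1/(N+1)}$. Sharing all cost data or installing a finer fixed meter does not improve it.

## VI. Label Selection and the Role of Convexity

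Some way of distinguishing generators is necessary. Two generators with the same cost, initial state and deterministic rule always have equal set-points. If they are marginal and have different incremental losses, (V.15) requires different outputs. Private randomness is enough to break this symmetry.

**Theorem 6.1:** Under Assumption 2.1, generators that know $N$, start together and have private random bits can assign themselves distinct indices $1,\dots,N$ using only the sign readings. The procedure never errs and ends almost surely. Theorems 4.1–4.3 therefore hold almost surely without preassigned indices.

*Proof:* Each generator chooses a continuous, strictly increasing map $\chi_i:[0,\infty)\to I_i$ with $\chi_i(0)=R_i^{\min}$ and $\chi_i(t)\to\sup I_i$. The function $g(\chi(t))$ is strictly decreasing and has a zero $t^*>0$. The generators bracket $t^*$ by trying $t=1,2,\dots$, and then bisect.

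After each bisection step they hold a trial of $N^2$ steps at the current lower end $t$. Each generator picks one of these steps uniformly at random. It applies $\chi_i(t+1)$ in that step and $\chi_i(t)$ in the others.

A step picked by nobody is short. So if exactly $N$ steps are covered, all choices were distinct. Each generator then takes the rank of its step as its index, and all stop together.

Once $t$ is close enough to $t^*$, every picked step is covered. From then on, each trial succeeds with probability at least $1-\binom N2/N^2>1/2$. A finite delay affects neither convergence nor (IV.13). ■

One might hope for a single algorithm with both the generality of Theorem 4.1 and the rate of Theorem 4.3. No deterministic algorithm has both.

**Theorem 6.2:** Let $N\ge2$, $I_i=[0,\infty)$, $J_i(R)=R+R^2$, $P_{load}=N-1$ and $0<\gamma_0<1$. Suppose a deterministic dispatcher, which may read $\Delta P$ exactly, converges exponentially to the optimum when $L\equiv1$. Then it converges to a suboptimal allocation for some smooth positive $L$ with all $|\gamma_i|\le\gamma_0$.

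*Proof:* For $L\equiv1$ the optimum is $\mathbf 1$. For small $r$, consider the segment
$$\mathbf 1+t(e_1-e_2)-2r^2\mathbf 1,\qquad r\le t\le2r.$$
Its points have imbalance $2Nr^2$. Their cost exceeds $J(\mathbf 1)$ by $2t^2-6Nr^2+4Nr^4$, which is negative.

Only $O(\log(1/r))$ of the vectors $\mathbf R[k]$ lie farther than $r/2$ from $\mathbf 1$. Hence some ball of radius $cr/\log(1/r)$, centered on the segment, contains no $\mathbf R[k]$.

Subtract from $L$ a smooth bump supported in this ball, with peak $2Nr^2$ at the center. Its gradient is $O(r\log(1/r))$, so the new loss function is admissible for small $r$. All readings are unchanged, and the dispatcher still converges to $\mathbf 1$. The center of the ball is now balanced and cheaper. ■

## VII. Conclusion

In the quasi-static model of [1] with constant load, one frequency bit per step suffices for exact dispatch under unknown losses. For convex problems with a regular optimum and $n\ge2$ marginal generators, each bit of accuracy asymptotically costs $n+1$ steps. For almost every load and linear loss term, no dispatcher with a fixed finite-resolution meter does better.

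Several questions remain. The overhead of Algorithm 2 becomes negligible only at high accuracy, so finite-time bounds would be valuable. Our proofs use noiseless readings that are the same at every generator. They do not cover varying loads, ramp limits or network dynamics. Finally, although our algorithms handle piecewise linear costs, we do not settle the conjecture in [1] about the particular memoryless rule proposed there for such costs.
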